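\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Convergence of dynamic probability kinematics]{A Short Proof of the Convergence of Dynamic Probability Kinematics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Caprio and Gong that successive dynamic probability kinematics (DPK) updates converge almost surely in total variation. The proof rests on a single one-sided inequality, which identifies the limit and needs only one of the three original hypotheses. The inequality is uniform in the prior, so it also applies to sets of probabilities. We then determine exactly which weights guarantee convergence, and we compute the limit in an example.
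\end{abstract}

\maketitle

\section{Introduction}\label{intro}
An agent who keeps revising an opinion in the light of observed frequencies may hope that the revisions settle down. Caprio and Gong \cite{cg} introduced a mechanical rule for such revisions, dynamic probability kinematics (DPK). Their main result \cite[Theorem 6]{cg} says that the revised beliefs converge, almost surely and in total variation, to a probability measure that agrees with the true one on the events the data can distinguish. Our aim is to prove this result, at full strength, in a few lines.

\subsection{Probability kinematics}
Given a partition $\mathcal{E}$ of the state space and new probabilities $P^\star(E)$ for its elements, Jeffrey's rule \cite{jeffrey} replaces a probability measure $P$ by
$$P^\star(A)=\sum_{E\in\mathcal{E}}P(A\mid E)P^\star(E).$$
In DPK the agent observes values of a random quantity $X$. The partition consists of the level sets, or \textit{fibers}, of $X$ seen so far, together with what remains of the space. The new probabilities are weighted averages of current beliefs and empirical frequencies. Thus the partition is random and may grow forever, and each update depends on all the earlier ones.

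\subsection{A one-sided argument}
None of this history has to be tracked. No update splits a fiber, so beliefs conditional on a fiber never change. This lets us write down the limit in advance, and leaves only the masses of the fibers to be controlled. For those a \textit{lower} bound suffices, because an excess of probability on one event is a deficit on its complement. To get a lower bound we may discard the contribution of past beliefs, which is nonnegative. What is left is a multiple of a relative frequency.

\subsection{Structure of the paper}
Section \ref{literature} compares our argument with earlier work, and Section \ref{setting} defines DPK. The theorem is stated in Section \ref{follow} and carried over to sets of probabilities in Section \ref{sets}. An example and closing comments occupy Sections \ref{appl} and \ref{concl}. All proofs are in Appendix \ref{proofs}.

\section{Related literature}\label{literature}
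The only earlier proof of the theorem that we know of is in \cite[Appendix A]{cg}. There, the authors fix an event, take a term-by-term limit in Jeffrey's formula by the strong law of large numbers, and then pass to total variation. We also use the law of large numbers, but we remove three steps of their proof, each of which needs a further argument that is not written out there.
\begin{enumerate}
\item In \cite{cg}, a limit is exchanged with a sum over a random, growing partition. Our sum has a fixed index set, and its terms have an evident summable bound.
\item In \cite{cg}, the previous update is held fixed while the sample size grows, and it appears in the formula for the limit. Along the sequence of updates, however, it changes too. The previous update does not appear in our bound or in our limit.
\item In \cite{cg}, convergence for each event has to be upgraded to convergence in total variation. Our bound is the same for all events from the start.
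\end{enumerate}

The ingredients we use are classical. That Jeffrey's rule preserves conditional probabilities is its defining property, which is related to sufficiency in \cite{dz}. In \cite[proof of Theorem 4.1]{butler}, the authors show that two updates of one prior along one map are as far apart in total variation as their push-forwards. Dominating only the positive part of a difference of densities is the device behind Scheff\'e's lemma \cite{scheffe}. Our contribution is to see that, for DPK, these ideas reduce the whole recursion to one inequality.

Other works treat sequences of Jeffrey updates in different settings. In \cite{huttegger}, the author studies when two such sequences merge, and in \cite{stewart} merging is established for sets of probabilities. In \cite{jiang,shi}, the authors cycle through finitely many prescribed push-forward constraints; they too observe that the iteration changes probabilities only at the resolution of the observed quantities. In \cite{cm}, an ergodic theory is built for the limit of the imprecise version of DPK.

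\section{Updating beliefs via an empirical specification}\label{setting}
We recall the setting of \cite[Sections 3--5]{cg}. The state space $\Omega$ is at most countable and $\mathcal{F}=2^\Omega$. The prior $P$ is a probability measure that is positive on nonempty sets, a standing assumption in \cite[Remark 7]{cg}. The agent observes $x_i=X(\omega_i)$, where $X:\Omega\to\mathcal{X}$ is fixed and $\omega_1,\omega_2,\ldots$ are independent with unknown law $Q$.\footnote{Independence is implicit in \cite{cg}, where the strong law is applied to these data.} We may take $\mathcal{X}$ to be the range of $X$, so it is at most countable. For $x\in\mathcal{X}$, put
$$F_x:=X^{-1}(x),\qquad N_n(x):=\#\{i\le n: x_i=x\}.$$

At time $t$ the first $n_t$ observations are available, where $0=n_0<n_1<n_2<\cdots$. The partition $\mathcal{E}_t$ consists of the fibers $F_x$ with $N_{n_t}(x)\geq 1$ and of the complement $R_t$ of their union, which we omit when it is empty. Its elements have empirical probabilities
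\begin{align*}
P^{emp}_t(F_x)&=\frac{N_{n_t}(x)}{n_t+1},\quad P^{emp}_t(R_t)=\frac{1}{n_t+1} &&\text{if } R_t\neq\emptyset,\\
P^{emp}_t(F_x)&=\frac{N_{n_t}(x)}{n_t} &&\text{if } R_t=\emptyset.
\end{align*}
Given weights $\beta_t=\beta(n_t)\in[0,1]$, the DPK updates, written $P_{\mathcal{E}_t}$ in \cite{cg}, are $P_0:=P$ and
\begin{equation}\label{dpk}
P_t(A):=\sum_{E\in\mathcal{E}_t}P_{t-1}(A\mid E)\big[\beta_tP_{t-1}(E)+(1-\beta_t)P^{emp}_t(E)\big],\quad A\in\mathcal{F}.
\end{equation}
By induction, the brackets are positive and sum to $1$, and $P_t$ is a probability measure that is positive on nonempty sets. So all the conditional probabilities are defined.

\section{Convergence of subsequent updates}\label{follow}
Let $\tilde{\mathcal{E}}$ be the partition formed by the fibers that are ever observed and the complement of their union. Let $\mathscr{Q}$ be the set of probability measures on $\mathcal{F}$ that agree with $Q$ on $\sigma(\tilde{\mathcal{E}})$. We write $d_{TV}(\pi,\gamma):=\sup_{A\in\mathcal{F}}|\pi(A)-\gamma(A)|$ and $u^+:=\max(u,0)$. Our candidate for the limit is a single Jeffrey update of the prior,
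$$P_\infty(A):=\sum_{x\in\mathcal{X}}P(A\mid F_x)\,Q(F_x),\quad A\in\mathcal{F}.$$

\begin{theorem}\label{main}
The probability measure $P_\infty$ belongs to $\mathscr{Q}$, and for all $t\geq1$,
\begin{equation}\label{bound}
d_{TV}(P_t,P_\infty)\le\varepsilon_t:=\sum_{x\in\mathcal{X}}\left[Q(F_x)-(1-\beta_t)\frac{N_{n_t}(x)}{n_t+1}\right]^+ .
\end{equation}
If $\beta_t\to0$, then with probability $1$ we have $\varepsilon_t\to0$, and so $P_t\to P_\infty$ in total variation.
\end{theorem}

This contains \cite[Theorem 6]{cg}, which asserts almost sure convergence in total variation to some element of $\mathscr{Q}$ under the additional hypotheses $\mathbb{E}(X)<\infty$ and $[1-\beta(n_t)]/n_t=O(1/n_t)$.

\begin{remark}\label{borel}
The only fact about the data that we use is that, with probability $1$,
\begin{equation}\label{lln}
\liminf_{n\to\infty}\frac{N_n(x)}{n+1}\geq Q(F_x)\quad\text{for all }x\in\mathcal{X}.
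\end{equation}
This is half of Borel's law of large numbers for coin tossing \cite{borel}, and we include its proof. It cannot be avoided, since the theorem reduces to Borel's law when $\Omega=\{0,1\}$, $X$ is the identity, $n_t=t$ and $\beta_t=0$.
\end{remark}

\begin{remark}
Given the data, $\varepsilon_t$ depends only on $n_t$ and $\beta(n_t)$. So if $\beta(n)\to0$, the same proof gives the same limit when $t$ is fixed and only the last batch grows, which is the regime of the computation in \cite[Appendix A]{cg}. The proof also applies unchanged on any measurable space $(\Omega,\mathcal{F})$, provided that $X$ has at most countably many fibers, each measurable and of positive prior probability.
\end{remark}

Keeping the contribution of past beliefs, instead of discarding it, yields the exact condition on the weights. It is the divergence condition familiar from stochastic approximation \cite{rm}. This supplement plays no part in the proof of Theorem \ref{main}.

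\begin{proposition}\label{sharp}
Fix the sequences $(n_t)$ and $(\beta_t)$. If $\sum_t(1-\beta_t)=\infty$, then with probability $1$
$$\sup_P d_{TV}(P_t,P_\infty)\to0,$$
where $P$ ranges over all priors that are positive on nonempty sets. If $\sum_t(1-\beta_t)<\infty$, then there is an example with $\#\Omega=2$ in which, with probability $1$, $(P_t)$ does not converge to an element of $\mathscr{Q}$.
\end{proposition}

\begin{remark}
The weights $\beta_t=(K+n_{t-1})/(K+n_t)$, where $K\geq1$ is a prior sample size, are proposed in \cite[Remark 10]{cg}. Contrary to what is stated there, they need not tend to $0$ along the sequence of updates: for $n_t=t$ they tend to $1$. They are positive, however, and $\beta_1\cdots\beta_t=K/(K+n_t)\to0$, which forces $\sum_t(1-\beta_t)=\infty$. So Proposition \ref{sharp} justifies this choice for all batch sizes.
\end{remark}

\section{Working with sets of probabilities}\label{sets}
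In dynamic imprecise probability kinematics (DIPK), a set $\mathcal{P}$ of priors is updated element by element, with common data and weights, and one then takes the convex hull. Let $\mathcal{P}$ be any nonempty set of priors as in Section \ref{setting}. For $t\in\mathbb{N}\cup\{\infty\}$, put
$$\mathcal{P}^{\text{co}}_t:=\text{Conv}\{P_t:P\in\mathcal{P}\},\qquad \underline{P}_t(A):=\inf_{P\in\mathcal{P}}P_t(A).$$
Let $d_H$ be the Hausdorff distance induced by $d_{TV}$.

\begin{corollary}\label{credal}
Both $d_H(\mathcal{P}^{\text{co}}_t,\mathcal{P}^{\text{co}}_\infty)$ and $\sup_{A\in\mathcal{F}}|\underline{P}_t(A)-\underline{P}_\infty(A)|$ are at most $\varepsilon_t$. They tend to $0$ with probability $1$ if $\beta_t\to0$ or, more generally, if $\sum_t(1-\beta_t)=\infty$.
\end{corollary}

When $\mathcal{P}$ is the set of extreme points of the agent's initial set of beliefs, this gives \cite[Proposition 13]{cg}. We do not need the assumption of \cite[Remark 14]{cg} that there are finitely many such points.

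\section{A simple example of limiting beliefs}\label{appl}
In the soccer example of \cite[Section 9.2]{cg}, a match ends in a win, a draw or a loss, so $\Omega=\{W,D,L\}$. The data only record whether the match was lost, so the fibers are $\{W,D\}$ and $\{L\}$. With $q=Q(\{W,D\})$ and $s=P(\{W\}\mid\{W,D\})$, the limit is
$$P_\infty=\big(sq,\,(1-s)q,\,1-q\big).$$
The four extreme priors of that example have $s=52/79$, $27/69$, $42/69$ and $27/79$. Hence $\mathcal{P}^{\text{co}}_\infty$ is the segment traced out by $27/79\le s\le52/79$. Ambiguity about a loss disappears, while ambiguity about the odds of a win against a draw remains what it was at the start.

\section{Conclusion}\label{concl}
We derived the convergence of DPK from inequality \eqref{bound}, which involves neither the partitions nor the earlier updates. In the limit, the data determine the probabilities of the fibers and the prior determines the probabilities within them. The argument relies on $X$ being discrete. If the law of $X$ has no atoms, then the observed fibers are $Q$-null, and a different choice of partitions is called for.

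\appendix
\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
The measures $P_\infty$ and $Q$ agree on unions of fibers, hence on $\sigma(\tilde{\mathcal{E}})$. So $P_\infty\in\mathscr{Q}$.

Each fiber lies in one element of $\mathcal{E}_t$, and on that element \eqref{dpk} multiplies $P_{t-1}$ by a positive constant. Hence $P_t(\cdot\mid F_x)=P(\cdot\mid F_x)$ for all $t$ and $x$. Also,
$$P_t(F_x)\geq(1-\beta_t)\frac{N_{n_t}(x)}{n_t+1}.$$
Indeed, if $x$ has been observed, drop the first term in the bracket of \eqref{dpk}; if not, the right side is $0$. Therefore, for every $A\in\mathcal{F}$,
\begin{equation}\label{key}
P_\infty(A)-P_t(A)=\sum_{x\in\mathcal{X}}P(A\mid F_x)\big[Q(F_x)-P_t(F_x)\big]\le\varepsilon_t .
\end{equation}
Replacing $A$ by $A^c$ changes the sign of the left side, so \eqref{bound} follows.

If $\beta_t\to0$ and \eqref{lln} holds, every term of the series $\varepsilon_t$ tends to $0$. The term indexed by $x$ is at most $Q(F_x)$, and $\sum_xQ(F_x)=1$. So $\varepsilon_t\to0$ by dominated convergence.
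\end{proof}

\begin{proof}[Proof of \eqref{lln}]
This is the standard exponential bound \cite{chernoff}. Fix $x$ with $q:=Q(F_x)>0$ and a rational $a\in(0,q)$. The function $g(r)=r^{-a}(1-q+qr)$ has $g(1)=1$ and $g'(1)=q-a>0$, so $g(r)<1$ for some $r\in(0,1)$. By Markov's inequality and independence,
$$\Pr\big(N_n(x)\le an\big)\le r^{-an}\,\mathbb{E}\big(r^{N_n(x)}\big)=g(r)^n.$$
This is summable, so by the Borel--Cantelli lemma, almost surely $N_n(x)>an$ for all large $n$. There are only countably many pairs $(x,a)$, and \eqref{lln} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Suppose that the series diverges and that \eqref{lln} holds. Put $\delta_t(x):=\sup_P[Q(F_x)-P_t(F_x)]^+$, so that $0\le\delta_t(x)\le Q(F_x)$. Let $0<a<Q(F_x)$. There is a $T\geq1$, not depending on $P$, such that for all $t\geq T$ the value $x$ has been observed and $P^{emp}_t(F_x)\geq a$. For these $t$, \eqref{dpk} gives $a-P_t(F_x)\le\beta_t[a-P_{t-1}(F_x)]$. Iterating,
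$$a-P_t(F_x)\le\prod_{s=T}^t\beta_s\le\exp\Big(-\sum_{s=T}^t(1-\beta_s)\Big)\longrightarrow0 .$$
Thus $\limsup_t\delta_t(x)\le Q(F_x)-a$, and letting $a\uparrow Q(F_x)$ shows that $\delta_t(x)\to0$. The equality in \eqref{key}, applied to $A$ and $A^c$, gives $\sup_Pd_{TV}(P_t,P_\infty)\le\sum_x\delta_t(x)$. This tends to $0$ by dominated convergence.

Suppose now that the series converges. Let $\Omega=\{0,1\}$, let $X$ be the identity, let $P$ be uniform, and let $Q(\{1\})=1$. Then $\mathcal{E}_t=\tilde{\mathcal{E}}=\{\{0\},\{1\}\}$ and $\mathscr{Q}=\{Q\}$. Choose $T$ with $\sum_{s>T}(1-\beta_s)\le1/2$. For all $t>T$,
$$P_t(\{0\})\geq P_T(\{0\})\prod_{s=T+1}^t\beta_s\geq P_T(\{0\})\Big(1-\sum_{s>T}(1-\beta_s)\Big)\geq\frac{P_T(\{0\})}{2}>0 .$$
Since $Q(\{0\})=0$, the sequence $(P_t)$ does not converge to $Q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{credal}]
Let $\eta_t:=\sup_{P\in\mathcal{P}}d_{TV}(P_t,P_\infty)$. Pair each finite mixture $\sum_k\alpha_kP^{(k)}_t$, where $P^{(k)}\in\mathcal{P}$, with $\sum_k\alpha_kP^{(k)}_\infty$. The two are within $\eta_t$ of each other, and every element of either convex hull occurs in such a pair. So $d_H(\mathcal{P}^{\text{co}}_t,\mathcal{P}^{\text{co}}_\infty)\le\eta_t$. Taking infima over $\mathcal{P}$ in $P_\infty(A)-\eta_t\le P_t(A)\le P_\infty(A)+\eta_t$ gives $|\underline{P}_t(A)-\underline{P}_\infty(A)|\le\eta_t$. Finally, $\eta_t\le\varepsilon_t$ because $\varepsilon_t$ does not depend on the prior, and the convergence statements follow from Theorem \ref{main} and Proposition \ref{sharp}.
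\end{proof}

\begin{thebibliography}{10}

\bibitem{borel}
\'Emile Borel.
\newblock Les probabilit\'es d\'enombrables et leurs applications arithm\'etiques.
\newblock {\em Rendiconti del Circolo Matematico di Palermo}, 27:247--271, 1909.

\bibitem{butler}
Troy Butler, John~D. Jakeman, and Timothy Wildey.
\newblock A consistent {B}ayesian formulation for stochastic inverse problems based on push-forward measures.
\newblock arXiv:1704.00680, 2017.

\bibitem{cg}
Michele Caprio and Ruobin Gong.
\newblock Dynamic precise and imprecise probability kinematics.
\newblock arXiv:2110.04382, 2021. A shorter version is in {\em Proceedings of Machine Learning Research}, 215:72--83, 2023. We follow the numbering of the arXiv text.

\bibitem{cm}
Michele Caprio and Sayan Mukherjee.
\newblock Ergodic theorems for dynamic imprecise probability kinematics.
\newblock {\em International Journal of Approximate Reasoning}, 152:325--343, 2023.

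\bibitem{chernoff}
Herman Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\newblock {\em The Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem{dz}
Persi Diaconis and Sandy~L. Zabell.
\newblock Updating subjective probability.
\newblock {\em Journal of the American Statistical Association}, 77(380):822--830, 1982.

\bibitem{huttegger}
Simon~M. Huttegger.
\newblock Merging of opinions and probability kinematics.
\newblock {\em The Review of Symbolic Logic}, 8(4):611--648, 2015.

\bibitem{jeffrey}
Richard~C. Jeffrey.
\newblock {\em The Logic of Decision}.
\newblock New York: McGraw-Hill, 1965.

\bibitem{jiang}
Tianyi Jiang, Troy Butler, Timothy Wildey, Tim Kutta, and Haonan Wang.
\newblock Iterative data-consistent inversion with multiple push-forward constraints.
\newblock arXiv:2603.00033, 2026.

\bibitem{rm}
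Herbert Robbins and Sutton Monro.
\newblock A stochastic approximation method.
\newblock {\em The Annals of Mathematical Statistics}, 22(3):400--407, 1951.

\bibitem{scheffe}
Henry Scheff\'e.
\newblock A useful convergence theorem for probability distributions.
\newblock {\em The Annals of Mathematical Statistics}, 18(3):434--438, 1947.

\bibitem{shi}
Haiyi Shi and Don Estep.
\newblock An iterative procedure for statistical calibration.
\newblock arXiv:2611.33561, 2026.

\bibitem{stewart}
Rush~T. Stewart and Michael Nielsen.
\newblock Another approach to consensus and maximally informed opinions with increasing evidence.
\newblock {\em Philosophy of Science}, 86(2):236--254, 2019.

\end{thebibliography}

\end{document}
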